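# Kac meets Johnson and Lindenstrauss by duality: a short proof of a memory-optimal fast transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Pillai and Smith showed that the Kac random walk embeds $n$ points of $\mathbb{R}^d$ into $O(\epsilon^{-2}\log n)$ dimensions with distortion $1\pm\epsilon$, using constant extra memory and time $O(d\log d+\min\{d\log n,\ \epsilon^{-2}\log^3 n\log^3(\epsilon^{-1}\log n)\})$ per point. We give a short, self-contained proof of their theorem for the same algorithm. The walk is replaced by a dual averaging process, and a single inequality for sums of squared Gaussians supplies all the exponential tail bounds. The proof needs no coupling construction, no concentration on the sphere and no bound on the entries of the Kac matrix. It also shows that one round of their algorithm suffices.

## 1 Introduction

The Johnson–Lindenstrauss (JL) lemma [9] provides, for any $n$ points in $\mathbb{R}^d$, a linear map into $O(\epsilon^{-2}\log n)$ dimensions that changes each norm by a factor in $[1-\epsilon,1+\epsilon]$. A dense random matrix does this, but is slow to apply. Faster maps come from sparse matrices [12] or, following Ailon and Chazelle [1], from the Walsh–Hadamard transform.

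Ailon and Chazelle also suggested using the Kac walk [10]. For $1\le i<j\le m$, let $R_{i,j,\theta}$ act on $\mathbb{R}^m$ by
$$(x[i],x[j])\mapsto(x[i]\cos\theta-x[j]\sin\theta,\ x[i]\sin\theta+x[j]\cos\theta),$$
leaving the other coordinates fixed. The Kac walk $R_T$ is a product of $T$ independent rotations of this form, each with a uniform pair $(i,j)$ and an independent uniform angle $\theta\in[0,2\pi)$. It can be applied in place in time $O(T)$. They conjectured that $O(d\log d+\mathrm{poly}(\log n,\epsilon^{-1}))$ steps, followed by a rescaled coordinate projection, give a JL map.

Jain, Pillai and Smith [8] essentially confirmed this with Theorem 1.1 below. They use the proportional coupling of [15] to transfer two concentration estimates from the sphere to the walk. One of these bounds the entries of $R_T$. They then flatten the input with random signs, analyze the sampling of a flat vector, and iterate.

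Three later works are closely related.

- Jain, Pillai, Sah, Sawhney and Smith [7] give a two-stage algorithm in which the second term of the minimum is $\epsilon^{-2}\log^2n(\log\log n)^2\log^3d$. They use the same coupling, a restricted isometry theorem proved by chaining, and the Krahmer–Ward theorem [14]. We do not recover their running time.
- Pillai, Smith and Vaikuntanathan [16] treat the plain walk, with a logarithmic loss, through a mixing theorem for several of its columns.
- Chiclana [4] treats a single walk with random signs and a random permutation, in a smaller range of $n$. The proof uses matrix concentration and Talagrand's inequality.

Our proof rests on two observations. First, the squared norm of a coordinate projection of $R_Tx$ has the law of $\sum_i f[i]x[i]^2$, where $f$ is a random vector, obtained by repeated averaging, whose law does not depend on $x$. Averaging makes $f$ nearly constant, and substituting a Gaussian vector for $x$ locates the constant. Second, in the presence of random signs it is enough to apply this estimate to the vectors $e_i$ and $e_i\pm e_j$. Thus a single estimate for the walk handles every stage of the algorithm.

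The ingredients have precedents. The averaging process is the "hidden temperature" or "hidden parameter" model for energy exchange processes [5, 13, 2]; see [3] for another link between those processes and the Kac walk. Its variance decay is the transposed form of the contraction estimate in [15]. Comparison with a stationary walk is also the idea behind [15, 8], and Gaussian comparison by Jensen's inequality appears in [7]. Lemma 2.2 is a weak form of the Hanson–Wright inequality [6], applied to a Gram matrix as in [12, 14]. What we contribute is the short route from these ingredients to the theorem. Everything used is proved below.

### 1.1 The augmented Kac walk

We recall the construction of [8], with the parameters in the form used in Section 4 of that paper and with rounding made explicit. Let $D_m$ be an $m\times m$ diagonal matrix of independent uniform signs. Let $B_m(q)$ be a diagonal matrix of independent Bernoulli$(q)$ variables. The augmented walk is
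$$P(m,q,T):=q^{-1/2}B_m(q)\,R_T\,D_m,$$
where the three factors are independent.

Fix any absolute constant $\kappa>0$. Given a parameter $C$, which controls the success probability, put
$$L:=\epsilon^{-1}\log n,\qquad a:=\kappa CL\log L,\qquad d_0:=d,$$
$$q_i:=\min\Big\{1,\ a\sqrt{\tfrac{\log d_i}{d_i}}\Big\},\qquad T_i:=\lceil Cd_i\log d_i\rceil,\qquad d_{i+1}:=\lfloor 2q_id_i\rfloor .$$
Let $M$ be the first index with $q_M\ge 1/4$, so that $d_{i+1}<d_i/2$ for $i<M$. Define
$$P:=P(d_M,q_M,T_M)\circ\cdots\circ P(d_0,q_0,T_0):\mathbb{R}^d\to\mathbb{R}^{d_M},$$
with independent factors, which we call *rounds*. After each round $i<M$, the selected coordinates are *packed* into $\mathbb{R}^{d_{i+1}}$: they are moved to the front and padded with zeros, and any surplus is discarded.

### 1.2 Algorithm and main result

For $2\le m\le d$, define a random map on $\mathbb{R}^m$ by
$$F_m:=\sqrt{m/K}\ \mathrm{Proj}_{[K]}\,R_{\lceil 20m\log n\rceil},\qquad K:=\min\{m,\lceil 160\epsilon^{-2}\log n\rceil\}.$$
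Any larger absolute constants may replace $20$ and $160$.

> **Algorithm 1** ([8]).
> If $\log n\ge\epsilon\sqrt d$, output $\Psi:=F_d$.
> Otherwise, sample $P$ and $F_{d_M}$ independently and output $\Psi:=F_{d_M}\circ P$.

**Theorem 1.1** (Jain, Pillai and Smith). *There is an absolute constant $C_1$ with the following property. Suppose that $C\ge C_1$, $n\ge d\ge C_1$, $0<\epsilon<C_1^{-1}$ and $\epsilon^{-2}\log n\le d$. Algorithm 1 takes time*
$$O\big(Cd\log d+\min\{d\log n,\ C^2\epsilon^{-2}\log^3n\,\log^3L\}\big)\tag{1}$$
*and produces a linear map $\Psi:\mathbb{R}^d\to\mathbb{R}^K$ with $K\le C_1\epsilon^{-2}\log n$. For every fixed set $X\subset\mathbb{R}^d$ of $n$ points,*
$$(1-\epsilon)\|x\|_2\le\|\Psi x\|_2\le(1+\epsilon)\|x\|_2\quad\text{for all }x\in X,\tag{2}$$
*except with probability at most $10L^{-C/80}+5/n$. Each image $\Psi x$ can be computed in time (1) with constant additional memory.*

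**Remark 1.2.**

- The failure probability is stated in [8] as $O(\log^{-cC}L)$. The hypotheses give $L\le n$, so our bound implies this with $c=1/80$ for each fixed $C$, and uniformly in $C$ as long as $\log^{C/80}L\le n$. A term polynomially small in $n$ also occurs in the proof in [8]. It cannot be removed at this target dimension [11].
- The iteration is unnecessary. Corollary 4.2 uses at most one round and improves the factor $C^2\log^3L$ in (1) to $C\log L$. Section 4.3 is needed only to cover the particular schedule of Algorithm 1.

### 1.3 Notation and organization

We write $x[i]$ for the $i$th coordinate of $x$, and $\mathrm{Proj}_{[K]}$ for restriction to the first $K$ coordinates. Logarithms are to base $2$, so $e^{-\log n}\le 1/n$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\sim$ denotes equality in law. The letter $g$ denotes a standard Gaussian vector in $\mathbb{R}^m$. Put
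$$Q(f,x):=\sum_{i=1}^m f[i]\,x[i]^2 .$$
A linear map $A$ *preserves $x$ to within $\delta$* if $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$.

Real arithmetic and sampling have unit cost. Additional memory excludes the array holding $x$ and the read-only description of $\Psi$. Rotations, sign changes and rescaling are done in place, and packing is one left-to-right scan with two pointers. Hence every map in this paper can be applied with constant additional memory. A stage of $T$ steps in dimension $m$ takes time $O(T+m)$ to sample or to apply.

Section 2 proves the concentration inequality and applies it to random signs. Section 3 proves the estimate for the Kac walk. Section 4 deduces Theorem 1.1.

## 2 Preliminaries

### 2.1 A concentration inequality

The usual Chernoff bound for a sum of squared Gaussians also holds for any conditional expectation of that sum.

**Lemma 2.1.** *Let $\mu\in[-1,1]^m$ be independent of $g$ and have independent, possibly constant, coordinates. Suppose $\mathbb{E}\|\mu\|_2^2\le v$. Let $Y\sim Q(\mu,g)$, and let $Z=\mathbb{E}[Y\mid\mathcal F]$ for some $\sigma$-algebra $\mathcal F$. Then for $t>0$,*
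$$\Pr(|Z-\mathbb{E}Z|\ge t)\le 2\exp\Big(-\frac{t^2}{16v+8t}\Big).$$

*Proof.* For $|s|\le 1/4$ we have $\mathbb{E}e^{sg[1]^2}=(1-2s)^{-1/2}\le 1+s+4s^2$. By Jensen's inequality and independence, for $|\lambda|\le1/4$,
$$\mathbb{E}e^{\lambda Z}\le\mathbb{E}e^{\lambda Y}\le\prod_i\big(1+\lambda\,\mathbb{E}\mu[i]+4\lambda^2\,\mathbb{E}\mu[i]^2\big)\le e^{\lambda\mathbb{E}Z+4\lambda^2v}.$$
Take $\lambda=\pm t/(8v+4t)$, so that $|\lambda|\le 1/4$ and $4|\lambda|v\le t/2$. Markov's inequality bounds each tail by $e^{-|\lambda|t/2}$. ∎

### 2.2 Random signs

**Lemma 2.2.** *Let $\delta>0$ and $n\ge2$. Suppose that a fixed linear map $A$ on $\mathbb{R}^m$ preserves each of the $m^2$ vectors $e_i$ and $e_i\pm e_j$ $(i<j)$ to within $\delta$. Then $AD_m$ preserves any fixed $x$ to within $80\delta\log n$, except with probability at most $2n^{-3}$.*

*Proof.* Assume $\|x\|_2=1$. By polarization, every entry of $G:=A^{\top}A-I$ has absolute value at most $\delta$. Let $\sigma$ be the diagonal of $D_m$. Then
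$$\|AD_mx\|_2^2-1=\sum_iG_{ii}\,x[i]^2+\delta\,\sigma^{\top}H\sigma,\tag{3}$$
where $H_{ii}:=0$ and $H_{ij}:=G_{ij}x[i]x[j]/\delta$ for $i\ne j$. The vector $\mu$ of eigenvalues of the symmetric matrix $H$ satisfies $\|\mu\|_2^2=\sum_{i,j}H_{ij}^2\le1$. Rotation invariance gives $g^{\top}Hg\sim Q(\mu,g)$.

Realize $\sigma$ as the vector of signs of $g$. Since $H$ has zero diagonal and $\mathbb{E}|g[i]|=\sqrt{2/\pi}$,
$$\mathbb{E}[g^{\top}Hg\mid\sigma]=\tfrac2\pi\,\sigma^{\top}H\sigma,$$
and this variable has mean zero. Apply Lemma 2.1 with $v=1$ and $t=48\log n$. Except with probability $2e^{-t/16}\le2n^{-3}$, the quantity (3) has absolute value at most $\delta(1+24\pi\log n)\le80\delta\log n$. ∎

## 3 Duality and averaging for the Kac walk

Throughout this section $m\ge2$. We transfer the randomness of the walk from the second argument of $Q$ to the first.

**Definition 3.1** (Averaging process). Let $W_{i,j,\theta}$ be the map on $\mathbb{R}^m$ that replaces both $f[i]$ and $f[j]$ by
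$$f[i]\cos^2\theta+f[j]\sin^2\theta$$
and leaves the other coordinates fixed. Let $W_T$ be a product of $T$ independent such maps, with $(i,j,\theta)$ distributed as in the Kac walk.

Write $\bar f:=\frac1m\sum_if[i]$ and $V(f):=\sum_i(f[i]-\bar f)^2$. Note that $V(f)\le\|f\|_2^2$.

**Lemma 3.2.** *Let $(b,x)$ be a pair of random vectors in $\mathbb{R}^m$, independent of $R_T$ and of $W_T$. Then*

1. $Q(b,R_Tx)\sim Q(W_Tb,x)$;
2. $\mathbb{E}V(W_Tb)\le e^{-T/(2m)}\,\mathbb{E}V(b)$.

*Proof.* For the first assertion, fix $b,x,i,j$ and write $(x[i],x[j])=r(\cos\alpha,\sin\alpha)$. Coordinates $i$ and $j$ contribute
$$r^2\big(b[i]\cos^2(\theta+\alpha)+b[j]\sin^2(\theta+\alpha)\big)$$
to $Q(b,R_{i,j,\theta}x)$. Hence $Q(b,R_{i,j,\theta}x)=Q(W_{i,j,\theta+\alpha}b,x)$. As $\theta+\alpha$ is uniform modulo $2\pi$, this proves the case $T=1$. If $R$ and $W$ are further independent single steps, that case and induction give
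$$Q(b,RR_{T-1}x)\sim Q(Wb,R_{T-1}x)\sim Q(W_{T-1}Wb,x).$$

For the second assertion, it suffices to treat one step from a fixed $b$. Averaging commutes with adding a constant to all coordinates, so assume $\bar b=0$. The new value at $i$ and $j$ is $\frac12(b[i]+b[j])+\frac12(b[i]-b[j])\cos2\theta$. Therefore
$$\mathbb{E}_\theta\|W_{i,j,\theta}b\|_2^2=\|b\|_2^2-\tfrac14(b[i]-b[j])^2 .$$
The average of $(b[i]-b[j])^2$ over pairs is $2V(b)/(m-1)$. Thus
$$\mathbb{E}V(W_1b)\le\mathbb{E}\|W_1b\|_2^2=\Big(1-\frac1{2(m-1)}\Big)V(b)\le e^{-1/(2m)}V(b).\qquad∎$$

### 3.1 Coordinate projections of the walk

The next proposition is the only estimate for the Kac walk that we need. It covers fixed and random projections together.

**Proposition 3.3.** *Let $B$ be a diagonal matrix, independent of $R_T$, with independent, possibly constant, entries in $\{0,1\}$. Let $k:=\mathbb{E}\operatorname{Tr}B>0$ and $0<\delta\le1$. Then $\sqrt{m/k}\,BR_T$ preserves any fixed $x\in\mathbb{R}^m$ to within $\delta$, except with probability at most*
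$$2e^{-\delta^2k/80}+m^2e^{-T/(2m)}.$$

*Proof.* Assume $\|x\|_2=1$. We may also assume $\delta^2k\ge4$, since otherwise the bound exceeds $1$. Let $b$ be the diagonal of $B$, and put $f:=W_Tb$. By Lemma 3.2,
$$\|BR_Tx\|_2^2=Q(b,R_Tx)\sim Q(f,x).$$
The right side is a convex combination of the coordinates of $f$, so it lies within $\sqrt{V(f)}$ of $\bar f$. It therefore suffices to bound both $m\sqrt{V(f)}$ and $|m\bar f-k|$ by $\delta k/2$.

Since $\mathbb{E}V(b)\le\mathbb{E}\|b\|_2^2=k$, Lemma 3.2 and Markov's inequality give
$$\Pr\big(m\sqrt{V(f)}>\delta k/2\big)\le\frac{4m^2}{\delta^2k}\,e^{-T/(2m)}\le m^2e^{-T/(2m)}.$$

To control $\bar f$, apply the same duality to an independent Gaussian vector $g$. By rotation invariance,
$$Q(f,g)\sim Q(b,R_Tg)\sim Q(b,g),\qquad\text{while}\qquad m\bar f=\mathbb{E}[Q(f,g)\mid f].$$
So $m\bar f$ has mean $k$, and Lemma 2.1 applies to it with $\mu=b$ and $v=k$. Taking $t=\delta k/2$ gives $\Pr(|m\bar f-k|>\delta k/2)\le2e^{-\delta^2k/80}$. ∎

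## 4 Proof of Theorem 1.1

### 4.1 The plain Kac walk regime: $\log n\ge\epsilon\sqrt d$

Let $2\le m\le d$. We claim that
$$F_m\text{ preserves any }n\text{ fixed vectors to within }\epsilon,\text{ except with probability at most }3/n.\tag{4}$$
If $K=m$, then $F_m$ is orthogonal. Otherwise, Proposition 3.3 and a union bound give failure probability at most $n(2n^{-2}+m^2n^{-10})\le3/n$.

Suppose now that $\log n\ge\epsilon\sqrt d$. Then (4) with $m=d$ gives (2). The running time is $O(d\log n)$, and $d\log n\le\epsilon^{-2}\log^3n$. This proves the theorem in this regime.

### 4.2 One round of the augmented Kac walk

**Proposition 4.1.** *Let $m,n\ge2$, $C\ge320$, $T\ge Cm\log m$ and $0<q\le1$. Suppose that*
$$\delta:=\sqrt{\frac{C\log m}{qm}}\le1 .$$
*Fix $n$ vectors in $\mathbb{R}^m$. Except with probability at most $5m^{-C/160}+2n^{-2}$,*

1. *$P(m,q,T)$ preserves all of them to within $80\delta\log n$;*
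2. *$\operatorname{Tr}B_m(q)\le2qm$.*

*Proof.* Apply Proposition 3.3, with $k=qm$, to the $m^2$ vectors of Lemma 2.2. The map $A:=q^{-1/2}B_m(q)R_T$ preserves all of them to within $\delta$, except with probability
$$m^2\big(2m^{-C/80}+m^{2-C/2}\big)\le3m^{-C/160}.$$
Condition on such an $A$. Lemma 2.2 and a union bound give the first assertion, except with probability $2n^{-2}$.

For the second assertion, let $b$ be the diagonal of $B_m(q)$. Then $\operatorname{Tr}B_m(q)=\mathbb{E}[Q(b,g)\mid b]$. Lemma 2.1 with $t=v=qm$ bounds the failure probability by $2e^{-qm/24}\le2m^{-C/24}$. ∎

This already gives a transform with all the guarantees of Theorem 1.1.

**Corollary 4.2.** *Under the hypotheses of Theorem 1.1, put $q:=6400\,CL^2(\log d)/d$. If $q\ge1/2$, let $\Psi':=F_d$. Otherwise, let $\Psi'$ apply $P(d,q,\lceil Cd\log d\rceil)$, pack the result into dimension $m:=\lfloor2qd\rfloor$, and apply an independent $F_m$. Then $\Psi'$ satisfies the conclusions of Theorem 1.1, with running time*
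$$O\big(Cd\log d+\min\{d\log n,\ C\epsilon^{-2}\log^3n\,\log L\}\big).$$

*Proof.* If $q\ge1/2$, then (2) follows from (4). Otherwise $d\ge L^2$, and Proposition 4.1 applies with $80\delta\log n=\epsilon$. Together with (4), it shows that packing discards nothing and that each of the two stages preserves its inputs to within $\epsilon$, except with probability $5L^{-C/80}+5/n$. Squared norms then change by a factor in $[(1-\epsilon)^2,(1+\epsilon)^2]$, which is (2).

The round, if present, costs $O(Cd\log d)$. The last stage costs $O(\min\{d,CL^2\log d\}\log n)$ in both cases. If $d\ge L^2\log n$, this is $O(Cd\log d)$. Otherwise $\log d\le3\log L$, and the stated bound again follows. ∎

### 4.3 Combining the rounds of Algorithm 1

It remains to treat Algorithm 1 when $\log n<\epsilon\sqrt d$. Choose $C_1$ so large that $C\ge320$, $\kappa\sqrt C\ge2080$ and $a\ge L\ge4$.

Call round $i$ *proper* if $q_i<1$. Every round $i<M$ is proper. If round $M$ is not proper, it is orthogonal and causes no error. In a proper round,
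$$q_i^2d_i=a^2\log d_i .\tag{5}$$
By induction, $d_i\ge a^2$ in every proper round, and $d_{i+1}\ge q_id_i\ge a^2$ for $i<M$. Since the dimensions at least halve, $M$ is finite and $M+1\le d\le n$.

**Failure probability.** Apply Proposition 4.1 to each proper round, conditionally on the earlier rounds, with the current images of $X$ as the fixed vectors. By (5), its parameter is $\delta_i=\sqrt{Cq_i}/a\le1$. Then apply (4) to $F_{d_M}$ and the vectors $Px$, $x\in X$. In proper rounds the $d_i$ decrease geometrically and are at least $L^2$. So the total failure probability is at most
$$\sum_{i\text{ proper}}\big(5d_i^{-C/160}+2n^{-2}\big)+\frac3n\le10L^{-C/80}+\frac5n .$$

**Distortion.** Suppose that no failure occurs. Then packing discards nothing, and proper round $i$ preserves its inputs to within
$$\eta_i:=80\delta_i\log n\le\frac{80\,\epsilon\sqrt{q_i}}{\kappa\sqrt C}\le\frac{\epsilon\sqrt{q_i}}{26}.$$
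The function $(\log u)/\sqrt u$ decreases for $u\ge8$, and $d_{i+1}\le d_i/2$. Hence (5) gives $q_i^2\le q_{i+1}^2/\sqrt2$ for consecutive proper rounds. It follows that
$$\sum_{i\text{ proper}}\sqrt{q_i}\le\frac1{1-2^{-1/8}}<13,\qquad\text{so}\qquad\sum_{i\text{ proper}}\eta_i\le\frac\epsilon2 .$$
Thus $\prod_i(1-\eta_i)\ge1-\epsilon$ and $\prod_i(1+\eta_i)\le e^{\epsilon/2}\le1+\epsilon$. So $P$ preserves each $x\in X$ to within $\epsilon$. Since $F_{d_M}$ does the same for each $Px$, we obtain (2).

**Running time.** The rounds cost $O(\sum_iT_i)=O(Cd\log d)$. The last stage costs $O(d_M\log n)$, which is always $O(d\log n)$. If $C\ge L$, then $d\log n\le Cd$, and (1) follows.

If $C<L$, then $a\le\kappa L^3$. The stopping rule $q_M\ge1/4$ gives $d_M\le16a^2\log d_M$. This implies $\sqrt{d_M}=O(a^2)$, so $\log d_M=O(\log L)$. Therefore
$$d_M\log n=O(a^2\log L\,\log n)=O\big(C^2\epsilon^{-2}\log^3n\,\log^3L\big),$$
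which proves (1). The bound on $K$ holds by definition, and the memory bound was checked in Section 1.3. ∎
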